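# The Lightest Regret Tails of Bandit Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fan and Glynn showed that a bandit algorithm attaining the Lai–Robbins bound must have a polynomially heavy regret tail. We extend their theorem to every algorithm with logarithmic expected regret and every class of environments, and we prove a converse. Given the instance-dependent constants in front of $\log T$, an explicit formula bounds the rate at which the tail can decay. Under a mild topological condition, one algorithm attains both the constants and this rate in all environments. It follows that the Fan–Glynn bound is exact for bounded rewards and for rewards with a bounded moment, where its tightness was open. We also find the exact tail index of KL$_{\inf}$-UCB in these two models. For bounded rewards it is the best possible. Under a moment bound the tail can be truncated Cauchy, although another algorithm with the same asymptotic expected regret has a strictly lighter tail.

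## 1. Introduction

In a multi-armed bandit (MAB) problem, a decision-maker repeatedly chooses among $K$ arms with unknown reward distributions $\nu_1,\dots,\nu_K$ and means $\mu_1,\dots,\mu_K$. The regret $R(T)$ counts the plays of sub-optimal arms up to time $T$, each weighted by the mean reward it forgoes. Lai and Robbins (1985) and Burnetas and Katehakis (1996) gave an asymptotic lower bound on $\mathbb E[R(T)]/\log T$ for consistent algorithms. An algorithm that attains it in every environment is called *optimized*.

The main theorem of Fan and Glynn (2025, Theorem 1) shows that optimized algorithms have heavy regret tails. In a one-parameter exponential family, the number of plays $N_i(T)$ of a sub-optimal arm satisfies

$$
\mathbb P(N_i(T)>x)\ \ge\ x^{-\sum_{j:\mu_j>\mu_i}\kappa(\nu_j,\mu_i)-o(1)},\qquad \log^{1+\gamma}T\le x\le(1-\gamma)T. \tag{1}
$$

Here $\kappa\ge1$ is an infimum of ratios of Kullback–Leibler (KL) divergences. We say that a tail of order $x^{-c+o(1)}$ has *index* $c$. For Gaussian rewards $\kappa=1$, and the regret has index 1, like a truncated Cauchy distribution. Their Proposition 6 extends (1) to general reward models.

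Three questions remain. What replaces (1) when the algorithm is not optimized, or when the arms are linked by a known structure? Is (1) the right bound for nonparametric rewards? What happens at levels $x$ of order $\log T$?

Theorem 1 addresses all three. Suppose that in each environment $\lambda$ we allow $(\eta_j(\lambda)+o(1))\log T$ expected plays of sub-optimal arm $j$. Then the tail index of $N_i(T)$ in environment $\nu$ is at most

$$
\inf_\lambda\ \sum_j \eta_j(\lambda)\,D(\lambda_j\|\nu_j),
$$

where, ties aside, $\lambda$ ranges over the environments in which arm $i$ is unchanged and optimal. Conversely, under a topological condition, a single algorithm respects these allowances and attains this index for all arms and environments. The upper bound on the index is a short extension of the argument of Fan and Glynn. The converse is the main new result.

For optimized algorithms, we deduce that the exponent in (1) is attained in a wide range of parametric and nonparametric models (Theorem 2). The approximation holds from any fixed multiple of $\log T$ above the typical value of $N_i(T)$. For rewards in $[0,1]$, we show that $\kappa(P,y)$ is the root $a>1$ of

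$$
\mathbb E_P\Big[\Big(\frac{1-X}{1-y}\Big)^{a}\Big]=1 .
$$

We then compute the tail index of KL$_{\inf}$-UCB, the standard optimized algorithm for nonparametric rewards (Theorem 3). It matches (1) for bounded rewards, but not always under a moment bound. In the latter model, a different algorithm is therefore needed to attain (1).

All results are asymptotic, for a fixed environment and on the logarithmic scale. The algorithm behind the converse establishes what is attainable and is not meant to be practical.

Section 1.1 reviews earlier work, and Section 2 sets up the model. Section 3 states Theorems 1 and 2 and explains the construction. Section 4 treats bounded and heavy-tailed rewards. Theorems 1, 2 and 3 are proved in Appendices A, B and C.

### 1.1. Related Work

Regret tails were studied by Audibert et al. (2009) and Salomon and Audibert (2011). Fan and Glynn (2025) proved (1) and showed that KL-UCB matches it in one-parameter exponential families. Their Theorem 4 and Proposition 7 give the cost in expected regret of a tail requirement that is the same in all environments. Our requirements may vary with the environment and the arm.

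The closest later work is Panda and Agrawal (2026). For KL$_{\inf}$-UCB in nonparametric models, they bound the tail index of the $i$-th-best arm below by $i-1$. This matches (1) only when $\kappa\equiv1$, which they show fails for bounded and for moment-bounded rewards. They match (1) for rewards on a known finite set. They leave open both the general gap and the design of algorithms with better tails. Theorems 2 and 3 settle these questions for their two main models.

Simchi-Levi et al. (2022, 2023) determine the trade-off between the orders of expected regret and tail decay. Our concern is the exact constants at the logarithmic order. Gupta et al. (2026) find the exact constant for two Gaussian arms under forced exploration at a slowly varying, super-logarithmic rate. Ramdas (2026) characterizes the models in which an optimized algorithm exists, using countable covers, and gives a Baire category obstruction. That work concerns expected regret.

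Several of our tools are known. We carry out the change of measure of Fan and Glynn through the inequality of Garivier et al. (2019). Estimating the environment and then testing the estimate goes back to Kiefer and Sacks (1963), and is used for regret by Graves and Lai (1997) and Dong and Ma (2023). Exhausting composite hypotheses by closed sets follows Dembo and Peres (1994). Theorem 3 raises the mixture martingale of Agrawal et al. (2021) to a power.

## 2. Model and Preliminaries

### 2.1. The Bandit Framework

An environment is a tuple $\nu=(\nu_1,\dots,\nu_K)$, $K\ge2$, of distributions on $\mathbb R$ with finite means. The $n$-th play of arm $j$ returns $X_j(n)\sim\nu_j$, and all these variables are independent. An algorithm chooses each arm from past observations, possibly at random, and does not know the horizon. We write $\mathbb P_\nu$ and $\mathbb E_\nu$ and leave the algorithm implicit.

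Let $\mu(Q)$ denote the mean of $Q$. Put $\mu_j=\mu(\nu_j)$, $\mu_*(\nu)=\max_j\mu_j$ and $\Delta_j=\mu_*(\nu)-\mu_j$. Let $O(\nu)=\{j:\Delta_j=0\}$ be the set of optimal arms. With $N_j(T)$ the number of plays of arm $j$ up to time $T$, define

$$
R(T)=\sum_j\Delta_jN_j(T),\qquad \overline N_i(T)=\sum_{j:\mu_j=\mu_i}N_j(T).
$$

The second quantity serves only to handle ties. It equals $N_i(T)$ when no other arm has mean $\mu_i$.

The algorithm knows a class $\mathcal E$ containing $\nu$. This class need not be a product set, so structured bandits are included. All topological terms refer to weak convergence. The KL divergence $D(Q\|P)$ is jointly lower semicontinuous (Dupuis and Ellis 1997, Lemma 1.4.3). We set $\inf\emptyset=\infty$ and $\sup\emptyset=-\infty$.

### 2.2. Budgets, Targets and Optimized Algorithms

**Definition 1 (Budget).** A *budget* $\eta$ assigns a number $\eta_i(\nu)\in[0,\infty)$ to each $\nu\in\mathcal E$ and $i\notin O(\nu)$. An algorithm *meets* $\eta$ if, for all such $\nu$ and $i$,

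$$
\limsup_{T\to\infty}\frac{\mathbb E_\nu[N_i(T)]}{\log T}\le\eta_i(\nu).
$$

**Definition 2 (Target).** A *target* $c$ assigns a number $c_i(\nu)\in[1,\infty]$ to each $\nu\in\mathcal E$ and $i\notin O(\nu)$, with equal values for arms of equal mean. An algorithm *meets* $c$ if, for all such $\nu$ and $i$,

$$
\limsup_{T\to\infty}\frac{\log\mathbb P_\nu(\overline N_i(T)>T/2)}{\log T}\le-c_i(\nu).
$$

By Markov's inequality, an algorithm that meets some budget also meets the target $c\equiv1$. Nothing is lost by requiring $c\ge1$.

A *model* $\mathcal M$ is a set of distributions with finite means. For any distribution $Q$, put

$$
D_{\inf}(Q,y)=\inf\{D(Q\|P):P\in\mathcal M,\ \mu(P)>y\}.
$$

We consider models in which $D_{\inf}(Q,y)>0$ whenever $Q\in\mathcal M$ and $\mu(Q)<y$. An algorithm is *$\mathcal M$-optimized* if it meets the budget

$$
\eta_i^*(\nu)=1/D_{\inf}(\nu_i,\mu_*(\nu))
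$$

on $\mathcal E=\mathcal M^K$. The Burnetas–Katehakis lower bound then forces $\mathbb E_\nu[N_i(T)]/\log T\to\eta_i^*(\nu)$, so this agrees with the definition of Fan and Glynn.

## 3. Characterization of the Attainable Regret Tails

### 3.1. Exact Tail Indices

Fix a budget $\eta$, an environment $\nu\in\mathcal E$ and an arm $i\notin O(\nu)$. Let $\Lambda_i(\nu)$ be the set of $\lambda\in\mathcal E$ such that

$$
\mu_*(\lambda)=\mu(\nu_i),\qquad \lambda_j=\nu_j\ \text{ for } j\in O(\lambda),\qquad D(\lambda_j\|\nu_j)<\infty\ \text{ for all } j.
$$

An algorithm that mistakes $\nu$ for such a $\lambda$ cannot detect the mistake by playing the arms it believes to be optimal. Define

$$
\Gamma_i(\nu)=\inf_{\lambda\in\Lambda_i(\nu)}\ \sum_{j\notin O(\lambda)}\eta_j(\lambda)\,D(\lambda_j\|\nu_j). \tag{2}
$$

The converse uses the following condition. Recall that a set is $\sigma$-compact if it is a countable union of compact sets.

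**Definition 3 (Regular Pair).** For nonempty $S\subseteq\{1,\dots,K\}$, let $\mathcal E_S=\{\nu\in\mathcal E:O(\nu)=S\}$. A budget $\eta$ and a target $c$ form a *regular pair* if each $\mathcal E_S$ is $\sigma$-compact, and so are the sets

$$
\{\nu\in\mathcal E_S:\eta_j(\nu)<a\}\quad\text{and}\quad\{\nu\in\mathcal E_S:c_j(\nu)>a\}
$$

for all $j\notin S$ and $a\in\mathbb R$.

It suffices that $\mathcal E$ splits into countably many $\sigma$-compact pieces, on each of which $O(\cdot)$ is constant and each $\eta_j$ and $c_j$ is upper or lower semicontinuous. Indeed, the strict level sets of a semicontinuous function on a metric space are countable unions of closed sets.

The main result follows. Its proof is in Appendix A.

**Theorem 1.** *Let $\mathcal E$ be any class of environments, and let $\eta$ be a budget.*

*(i) Suppose an algorithm meets $\eta$. Then for every $\nu\in\mathcal E$, $i\notin O(\nu)$, $\gamma\in(0,1)$ and sequence $x_T\to\infty$,*

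$$
\liminf_{T\to\infty}\ \inf_{x_T\le x\le(1-\gamma)T}\frac{\log\mathbb P_\nu(\overline N_i(T)>x)}{\log x}\ \ge\ -\Gamma_i(\nu). \tag{3}
$$

*(ii) Let $(\eta,c)$ be a regular pair with $c\le\Gamma$. Then there is a deterministic algorithm with the following property. For every $\nu\in\mathcal E$, $i\notin O(\nu)$ and $\gamma>0$, there is an integrable random variable $Z_i$ such that, almost surely,*

$$
N_i(T)\le\max\{(\eta_i(\nu)+\gamma)\log T,\ Z_i\}\quad\text{for all }T, \tag{4}
$$

*and $\mathbb P_\nu(Z_i>x)=O(x^{-a})$ for every $a<c_i(\nu)$.*

*Consequently, some algorithm meets both members of a regular pair $(\eta,c)$ if and only if $c\le\Gamma$.*

By part (i) and Markov's inequality, a budget can be met only if $\Gamma\ge1$. This is the information constraint of Graves and Lai (1997). Theorem 1 shows that the value of $\Gamma$ in that constraint is the best possible tail index.

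**Corollary 1.** *Suppose that $\Gamma\ge1$ and that $(\eta,\Gamma)$ is regular. Then some algorithm meets $\eta$ and has the following properties for every $\nu\in\mathcal E$ with a sub-optimal arm and every $\gamma\in(0,1)$.*

*(a) If sub-optimal arm $i$ shares its mean with no other arm, then*

$$
\frac{\log\mathbb P_\nu(N_i(T)>x)}{\log x}\to-\Gamma_i(\nu)
$$

*uniformly over $(\eta_i(\nu)+\gamma)\log T\le x\le(1-\gamma)T$.*

*(b) With $C=\sum_{j\notin O(\nu)}\Delta_j\eta_j(\nu)$ and $\Delta=\min_{j\notin O(\nu)}\Delta_j$,*

$$
\frac{\log\mathbb P_\nu(R(T)>x)}{\log x}\to-\min_{i\notin O(\nu)}\Gamma_i(\nu)
$$

*uniformly over $(C+\gamma)\log T\le x\le(1-\gamma)\Delta T$.*

*Proof.* Use the algorithm of Theorem 1(ii) with $c=\Gamma$. The lower bounds follow from (3) and $R(T)\ge\Delta_i\overline N_i(T)$. In (a), the event implies $Z_i>x$. In (b), applying (4) with a smaller constant in place of $\gamma$ gives

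$$
R(T)\le(C+\gamma/2)\log T+\sum_{j\notin O(\nu)}\Delta_jZ_j .
$$

The event therefore implies that the last sum exceeds $\gamma x/(2C+2\gamma)$. ∎

**Example 1.** Take two Gaussian arms with unit variance and gap $\Delta$. Fix $G>0$, and use the budget $2/\min(\Delta,G)^2$. It demands exact Lai–Robbins optimality whenever $\Delta\le G$. Formula (2) gives

$$
\Gamma=\inf_{u>0}\frac{(u+\Delta)^2}{\min(u,G)^2}=\Big(1+\frac\Delta G\Big)^2 .
$$

Both functions are continuous for $\Delta>0$, so this is the best attainable tail index. It exceeds 1 in every environment with a positive gap. Thus the Gaussian Cauchy tail is forced only by demanding optimality at arbitrarily large gaps.

**Remark 1.** In smooth classes, the performance of any algorithm is automatically regular. Suppose that $\mathcal E$ is $\sigma$-compact, the means are continuous, and weak convergence within $\mathcal E$ implies convergence in total variation. For an algorithm with logarithmic expected regret, let $\eta'$ and $c'$ give equality in Definitions 1 and 2. On each set of environments with a fixed ordering of the means, the expectations and probabilities in those definitions are continuous in $\nu$. Since

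$$
\{\limsup_T F_T<a\}=\bigcup_n\bigcap_{T\ge n}\{F_T\le a-1/n\},
$$

the pair $(\eta',c')$ is regular. So for these classes Theorem 1 describes all attainable pairs: $(\eta,c)$ can be met if and only if some regular pair $(\eta',c')$ with $\eta'\le\eta$ and $c'\ge c$ satisfies the condition of the theorem.

Regularity cannot simply be dropped. For two Gaussian arms, use the Lai–Robbins budget when $\mu_*$ is rational and twice that budget otherwise. Then $\Gamma$ equals 1 when the smaller mean is rational and 2 otherwise. An algorithm meeting this budget and the target $\Gamma$ would have $c'=\Gamma$. This is impossible, because the irrationals in an interval are not $\sigma$-compact.

### 3.2. Key Ideas Behind Theorem 1

Under $\lambda\in\Lambda_i(\nu)$, the algorithm has seen at most about $\eta_j(\lambda)\log x$ rewards from each arm $j\notin O(\lambda)$ by time $x$. Under $\nu$, that many rewards imitate $\lambda_j$ with probability about $x^{-\eta_j(\lambda)D(\lambda_j\|\nu_j)}$. Multiplying over the arms suggests (3).

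The converse must exclude every cheaper way of misleading the algorithm. An index policy can be misled by data that resemble no member of $\mathcal E$, as Section 4.3 shows. Our algorithm therefore commits to an arm only after checking its data against a specific environment in $\mathcal E$. In epoch $\ell$, it selects a candidate $\lambda$ from a short pilot sample. It then compares about $\eta_j(\lambda)\ell$ further rewards with $\lambda_j$, using many more for the apparently optimal arms. If every comparison succeeds, it plays an apparently optimal arm until that arm's count reaches $e^\ell$. Rewards are reused across epochs, so the exploration costs do not add up.

The comparisons need a positive tolerance, which lowers the cost of imitation. We must control this loss for uncountably many pairs $(\lambda,\nu)$, although KL divergence is not continuous and the infimum in (2) need not be attained. Regularity lets us approximate $\eta$ strictly from above and $c$ from below on compact sets. Lower semicontinuity then gives one tolerance for each compact set (Lemma 2), and the sets grow slowly with $\ell$.

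### 3.3. Optimized Algorithms

For $P\in\mathcal M$ and $y<\mu(P)$, define

$$
\kappa(P,y)=\inf\Big\{\frac{D(Q\|P)}{D_{\inf}(Q,y)}:\ Q\in\mathcal M,\ \mu(Q)<y,\ D(Q\|P)<\infty\Big\}\ \ge1 .
$$

For the budget $\eta^*$ on $\mathcal M^K$, formula (2) becomes

$$
\Gamma_i(\nu)=\sum_{j:\mu_j>\mu_i}\kappa(\nu_j,\mu_i). \tag{5}
$$

To see this, note that every $\lambda\in\Lambda_i(\nu)$ must move each arm with $\mu_j>\mu_i$ to a mean below $\mu_i$. These arms can be moved separately, and leaving the other arms unchanged costs nothing.

Hence Theorem 1(i) contains (1), on a wider range of $x$. The exact Cauchy index in Theorem 1 of Fan and Glynn follows by adding Markov's inequality. For the converse we use the following assumption, in which $\overline\mu=\sup_{P\in\mathcal M}\mu(P)$.

**Assumption 1.**

(a) $\mathcal M$ is $\sigma$-compact, and the mean is continuous on $\mathcal M$.

(b) $D_{\inf}$ is finite and continuous on $\mathcal M\times(-\infty,\overline\mu)$, and positive where $\mu(Q)<y$.

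(c) Either $\mathcal M$ is compact, or $D(Q\|\cdot)$ is finite and continuous on $\mathcal M$ for each $Q\in\mathcal M$.

**Theorem 2.** *Under Assumption 1, there is an $\mathcal M$-optimized algorithm with the following property. For every $\nu\in\mathcal M^K$ with distinct means, every sub-optimal arm $i$ and every $\gamma\in(0,1)$,*

$$
\lim_{T\to\infty}\frac{\log\mathbb P_\nu(N_i(T)>x)}{\log x}=-\sum_{j:\mu_j>\mu_i}\kappa(\nu_j,\mu_i)
$$

*uniformly over $(\eta_i^*(\nu)+\gamma)\log T\le x\le(1-\gamma)T$. Corollary 1(b) also holds for this algorithm, with ties allowed.*

The constant $\eta_i^*(\nu)$ in the range cannot be lowered. For optimized algorithms, $N_i(T)/\log T\to\eta_i^*(\nu)$ in probability (Fan and Glynn 2025, Lemma 4), so below that level the probability tends to one.

Assumption 1 holds for one-parameter exponential families with an open parameter set. It also holds for Gaussians with unknown mean $z$ and unknown variance $\sigma^2$, where $D_{\inf}=\frac12\log(1+(y-z)_+^2/\sigma^2)$. The next result covers the usual nonparametric models. It is proved together with Theorem 2 in Appendix B.

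**Proposition 1.** *Let $\mathcal X\subseteq\mathbb R$ be closed and nonempty, and let $\phi:\mathcal X\to[0,\infty)$ be continuous. If $\mathcal X$ is unbounded, suppose that $\phi(x)/|x|\to\infty$ as $|x|\to\infty$. For $B>\min\phi$, the model of all distributions $P$ on $\mathcal X$ with $\mathbb E_P[\phi]\le B$ satisfies Assumption 1.*

## 4. Illustrations in Nonparametric Models

### 4.1. The Regret Tail of KL$_{\inf}$-UCB

We consider two cases of Proposition 1.

- The model $\mathcal M_{[0,1]}$ contains all distributions on $\mathcal X=[0,1]$. Here we put $J=(0,1)$ and $d=1$.
- For $p>1$ and $B>0$, the model $\mathcal M_{p,B}$ contains all distributions on $\mathcal X=\mathbb R$ with $\mathbb E|X|^p\le B$. Here we put $J=(-B^{1/p},B^{1/p})$ and $d=2$.

Let $f(t)=\log t+2\log\log t$ and $g(n)=1+d\log(1+n)$. With $\widehat\nu_{j,n}$ the empirical distribution of the first $n$ rewards of arm $j$, set

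$$
U_j(n,t)=\sup\{\mu(P):P\in\mathcal M,\ nD(\widehat\nu_{j,n}\|P)\le f(t)+g(n)\}.
$$

KL$_{\inf}$-UCB plays each arm once, and then at time $t+1$ plays an arm maximizing $U_j(N_j(t),t)$. It is optimized in both models (Agrawal et al. 2021, Panda and Agrawal 2026).

For $y\in J$, let $\mathcal H_y$ be the set of functions that are nonnegative on $\mathcal X$ and have the form

$$
h(x)=1-s_1(x-y)-s_2(B-|x|^p),\qquad s_1,s_2\ge0.
$$

The last term is omitted for $\mathcal M_{[0,1]}$. We use the following dual formula, due to Honda and Takemura (2010) for $\mathcal M_{[0,1]}$ and to Agrawal et al. (2020, 2021) for $\mathcal M_{p,B}$. If $y\in J$, and $Q$ belongs to $\mathcal M$ or is finitely supported in $\mathcal X$, then

$$
D_{\inf}(Q,y)=\max_{h\in\mathcal H_y}\mathbb E_Q[\log h]. \tag{6}
$$

These references use the constraint $\mu(P)\ge y$, which gives the same value by the mixing argument in the proof of Proposition 1.

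For $P\in\mathcal M$ with $\mu(P)>y$, define

$$
\beta(P,y)=\sup\{a\ge1:\ \mathbb E_P[h^a]\le1\ \text{ for all }h\in\mathcal H_y\}.
$$

The set on the right contains 1 and is an interval by Jensen's inequality. The following theorem is proved in Appendix C.

**Theorem 3.** *Let $\mathcal M$ be $\mathcal M_{[0,1]}$ or $\mathcal M_{p,B}$, and let $\nu\in\mathcal M^K$ have distinct means in $J$. Under KL$_{\inf}$-UCB, for every sub-optimal arm $i$ and $\gamma\in(0,1)$,*

$$
\lim_{T\to\infty}\frac{\log\mathbb P_\nu(N_i(T)>x)}{\log x}=-\sum_{j:\mu_j>\mu_i}\beta(\nu_j,\mu_i)
$$

*uniformly over $\log^{1+\gamma}T\le x\le(1-\gamma)T$.*

### 4.2. Bounded Rewards

For bounded rewards, KL$_{\inf}$-UCB has the best tail index that any optimized algorithm can have.

**Proposition 2.** *Let $\mathcal M=\mathcal M_{[0,1]}$, $0<y<\mu(P)$ and $V(x)=(1-x)/(1-y)$. Then $\kappa(P,y)=\beta(P,y)$. If $P([0,y))>0$, the common value is the unique root $a>1$ of $\mathbb E_P[V^a]=1$. Otherwise it is infinite.*

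*Proof.* Here $\mathcal H_y=\{1-s+sV:0\le s\le1\}$. By convexity, $\beta(P,y)=\sup\{a\ge1:\mathbb E_P[V^a]\le1\}$.

If $P([0,y))=0$, then $V\le1$ almost surely and no $Q\ll P$ has mean below $y$. Both quantities are then infinite.

Otherwise $a\mapsto\mathbb E_P[V^a]$ is continuous and convex, is below 1 at $a=1$, and tends to infinity. So it equals 1 at a unique $a>1$, and $\beta(P,y)=a$. For $h\in\mathcal H_y$ and $Q$ with $D(Q\|P)<\infty$, Jensen's inequality gives

$$
a\,\mathbb E_Q[\log h]\le D(Q\|P)+\log\mathbb E_P[h^a]\le D(Q\|P).
$$

By (6), $\kappa(P,y)\ge a$.

For the reverse inequality, take $dQ=V^a\,dP$. Then $Q\ne P$, so $0<D(Q\|P)=a\,\mathbb E_Q[\log V]$. It follows that $\mathbb E_Q[V]>1$, that is, $\mu(Q)<y$. By (6), $D(Q\|P)\le aD_{\inf}(Q,y)$. Hence $\kappa(P,y)\le a$. ∎

**Example 2.** Let the best arm be uniform on $[0,1]$, and let the second-best mean be $y\in(0,1/2)$. The best regret tail index is the root $a>1$ of $(a+1)(1-y)^a=1$. It equals 2 at $y=1-1/\sqrt3$. For algorithms optimized over the exponential family generated by the uniform distribution, Fan and Glynn show that the index is always 1.

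### 4.3. Heavy-Tailed Rewards

Under a moment bound, optimality never forces a Cauchy tail, but KL$_{\inf}$-UCB can have one.

**Proposition 3.** *Let $\mathcal M=\mathcal M_{p,B}$, $P\in\mathcal M$ and $y\in J$ with $y<\mu(P)$. Then*

$$
\kappa(P,y)\ge\frac{\mu(P)+B^{1/p}}{y+B^{1/p}}>1 .
$$

*However, $\beta(P,y)=1$ if $P$ has no finite moment of order above $p$. The same holds if $\mathbb E_P|X|^p=B$ and $|X|$ is not almost surely constant.*

*Proof.* Let $Q\in\mathcal M$, and take $\alpha<1$ with $\alpha>(y+B^{1/p})/(\mu(P)+B^{1/p})$. Since $\mu(Q)\ge-B^{1/p}$, the mixture $\alpha P+(1-\alpha)Q$ lies in $\mathcal M$ and has mean above $y$. Convexity gives $D_{\inf}(Q,y)\le\alpha D(Q\|P)$, which proves the first claim.

For the second, note that $h(x)=|x|^p/B$ lies in $\mathcal H_y$. In either stated case, $\mathbb E_P[h^a]>1$ for all $a>1$. ∎

**Example 3.** Take $p=B=2$ and $\nu=(N(1,1),N(0,1))$. KL$_{\inf}$-UCB has tail index 1, so $\mathbb E_\nu[R(T)^{3/2}]\ge T^{1/2-o(1)}$. The algorithm of Theorem 2 has the same expected regret to first order, and its tail index is at least $1+1/\sqrt2$. By (4), it satisfies $\mathbb E_\nu[R(T)^{3/2}]=O(\log^{3/2}T)$.

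## Appendix A. Proof of Theorem 1

### Part (i)

We state the change of measure for arbitrary environments, since Appendix C applies it outside the class $\mathcal E$.

**Lemma 1.** *Fix an algorithm, environments $\lambda$ and $\nu$, and a set $S$ of arms with $\lambda_j=\nu_j$ for $j\in S$. For each $j\notin S$, suppose that $D(\lambda_j\|\nu_j)<\infty$ and $\limsup_t\mathbb E_\lambda[N_j(t)]/\log t\le v_j<\infty$. Then for $\gamma\in(0,1)$ and $x_T\to\infty$,*

$$
\liminf_{T\to\infty}\ \inf_{x_T\le x\le(1-\gamma)T}\frac{\log\mathbb P_\nu\big(\sum_{j\in S}N_j(T)>x\big)}{\log x}\ \ge\ -\sum_{j\notin S}v_jD(\lambda_j\|\nu_j).
$$

*Proof.* Put $t=\lceil x/(1-\gamma)\rceil\le T$ and $A=\{\sum_{j\in S}N_j(t)>x\}$. The event in the lemma contains $A$. On $A^c$, the arms outside $S$ receive at least $\gamma t$ of the first $t$ plays. By Markov's inequality, $\mathbb P_\lambda(A)\to1$ as $x\to\infty$.

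The chain rule and data processing for KL divergence (Garivier et al. 2019) give

$$
\sum_{j\notin S}\mathbb E_\lambda[N_j(t)]\,D(\lambda_j\|\nu_j)\ \ge\ \mathbb P_\lambda(A)\log\frac1{\mathbb P_\nu(A)}-\log2 .
$$

Thus $-\log\mathbb P_\nu(A)\le\big(\sum_{j\notin S}v_jD(\lambda_j\|\nu_j)+o(1)\big)\log x$. The error term depends only on $x$, which gives the uniformity. ∎

For $\lambda\in\Lambda_i(\nu)$, apply Lemma 1 with $S=O(\lambda)$ and $v_j=\eta_j(\lambda)$. Every arm in $S$ has mean $\mu_i$ under $\nu$, so $\overline N_i(T)\ge\sum_{j\in S}N_j(T)$. Optimizing over $\lambda$ proves (3).

### Part (ii)

Let $\rho$ be the Lévy metric, which metrizes weak convergence. For distributions with distribution functions $F$ and $G$, it is the infimum of the $\epsilon>0$ such that

$$
F(x-\epsilon)-\epsilon\le G(x)\le F(x+\epsilon)+\epsilon\quad\text{for all }x.
$$

For tuples, take the maximum over coordinates. Put $D^\epsilon(Q\|P)=\inf\{D(Q'\|P):\rho(Q',Q)\le\epsilon\}$.

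The empirical distribution $\widehat P_n$ of $n$ independent draws from $P$ satisfies

$$
\mathbb P(\rho(\widehat P_n,P)>\epsilon)\le2e^{-2n\epsilon^2}, \tag{7}
$$

$$
\mathbb P(\rho(\widehat P_n,Q)\le\epsilon)\le e^{-nD^\epsilon(Q\|P)}. \tag{8}
$$

Inequality (7) follows from the Dvoretzky–Kiefer–Wolfowitz inequality (Massart 1990), because $\rho$ is at most the uniform distance between distribution functions.

Inequality (8) is due to Csiszár (1984), and we recall its proof. Let $A$ be the event in (8), and assume it has positive probability. Given $A$, each draw has law $Q'=\mathbb E[\widehat P_n\mid A]$. Averaging preserves the inequalities that define $\rho$, so $\rho(Q',Q)\le\epsilon$. By superadditivity of KL divergence against a product measure,

$$
-\log\mathbb P(A)=D\big(P^{\otimes n}(\cdot\mid A)\,\|\,P^{\otimes n}\big)\ge nD(Q'\|P).
$$

**Step 1: Approximation on compact sets.** Fix $S$ and $j\notin S$. By regularity, there is a sequence of pairs $(A_r,a_r)$, with $A_r$ compact and $a_r$ a positive rational, such that

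$$
\{\nu\in\mathcal E_S:\eta_j(\nu)<a\}=\bigcup_{r:\,a_r=a}A_r
$$

for each positive rational $a$. Choose pairs $(A_r',a_r')$ in the same way for the sets $\{\nu\in\mathcal E_S:c_j(\nu)>a\}$. On $\mathcal E_S$, define

$$
\eta_j^k(\nu)=\inf\{a_r:r\le k,\ \nu\in A_r\},\qquad c_j^k(\nu)=\max\big(\{1\}\cup\{a_r':r\le k,\ \nu\in A_r'\}\big).
$$

Both functions take finitely many values. The function $\eta_j^k$ is lower semicontinuous, is strictly greater than $\eta_j$, and decreases to $\eta_j$ as $k\to\infty$. The function $c_j^k$ is bounded and upper semicontinuous, is at least 1, and increases to $c_j$.

Choose compact sets increasing to $\mathcal E_S$. Let $\mathcal K_{k,S}$ be the part of the $k$-th set on which $\eta_j^k<\infty$ for all $j\notin S$. The sets $\mathcal K_{k,S}$ are compact and increase to $\mathcal E_S$. Put $\mathcal K_k=\bigcup_S\mathcal K_{k,S}$.

**Step 2: Choice of tolerance.** Given $k$, $\delta>0$ and $\lambda\in\mathcal K_{k,S}$, define the weights

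$$
w_j(\lambda)=\begin{cases}1/\delta,&j\in S,\\[2pt] \min\{\eta_j^k(\lambda'):\lambda'\in\mathcal K_{k,S},\ \rho(\lambda',\lambda)\le3\delta\},&j\notin S.\end{cases}
$$

**Lemma 2.** *For each $k$, the following hold for all sufficiently small $\delta$.*

*(a) All weights are at most $1/\delta$. Members of $\mathcal K_k$ within distance $3\delta$ of each other have the same optimal arms.*

*(b) For all $\lambda,\nu\in\mathcal K_k$ and $i\in O(\lambda)\setminus O(\nu)$,*

$$
\sum_{j=1}^Kw_j(\lambda)\,D^{4\delta}(\lambda_j\|\nu_j)\ \ge\ c_i^k(\nu)+\delta. \tag{9}
$$

*Proof.* Part (a) holds because the $\eta_j^k$ are bounded on the finitely many disjoint compact sets $\mathcal K_{k,S}$.

Suppose (9) fails along a sequence of tolerances $\epsilon_n\to0$, at pairs $(\lambda^n,\nu^n)$. Passing to a subsequence, we may assume that $\lambda^n\to\lambda$ in some $\mathcal K_{k,S}$, that $\nu^n\to\nu$ in some $\mathcal K_{k,S'}$, and that the arm $i\in S\setminus S'$ is fixed. By joint lower semicontinuity,

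$$
\liminf_n D^{4\epsilon_n}(\lambda_j^n\|\nu_j^n)\ge D(\lambda_j\|\nu_j)\quad\text{for all }j.
$$

The left side of (9) is bounded along the sequence. For $j\in S$, the weight $1/\epsilon_n$ diverges, so $\lambda_j=\nu_j$. For $j\notin S$, lower semicontinuity of $\eta_j^k$ gives $\liminf_nw_j(\lambda^n)\ge\eta_j^k(\lambda)>0$. Upper semicontinuity of $c_i^k$ now yields

$$
\sum_{j\notin S}\eta_j^k(\lambda)\,D(\lambda_j\|\nu_j)\le c_i^k(\nu)<\infty .
$$

All these divergences are therefore finite. Also $\mu_*(\lambda)=\mu(\lambda_i)=\mu(\nu_i)$, so $\lambda\in\Lambda_i(\nu)$. At least one divergence is positive, because $S\ne S'$ implies $\lambda\ne\nu$. Since $\eta_j^k>\eta_j$, we obtain $\Gamma_i(\nu)<c_i^k(\nu)\le c_i(\nu)$. This contradicts $c\le\Gamma$. ∎

**Step 3: The algorithm.** For each $k$, fix a tolerance $\delta_k\le1/k$ as in Lemma 2, together with its weights. Fix also a finite ordered $\delta_k$-net $\mathcal N_k\subseteq\mathcal K_k$ of $\mathcal K_k$. For integers $\ell\ge\ell_0=\lceil\delta_1^{-8}\rceil$, let

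$$
k(\ell)=\max\{k:\delta_k\ge\ell^{-1/8}\}.
$$

Then $k(\ell)$ is finite and tends to infinity.

To *read* the first $n$ rewards of an arm means to play it until it has been played $n$ times in total. No play is needed if its count is already at least $n$.

> **Algorithm 1.** For $\ell=\ell_0,\ell_0+1,\dots$, run the following epoch with $k=k(\ell)$, $\delta=\delta_k$ and $m=\lceil\sqrt\ell\,\rceil$.
>
> 1. *Pilot.* Read the first $m$ rewards of every arm, and let $\widehat\nu$ be the tuple of their empirical distributions. Take the first $\lambda\in\mathcal N_k$ with $\rho(\lambda,\widehat\nu)\le2\delta$. If there is none, end the epoch.
> 2. *Test.* For each $j$, put $n_j=\max\{m,\lceil w_j(\lambda)\ell\rceil\}$ and read the first $m+n_j$ rewards of arm $j$. Let $\widetilde\nu_j$ be the empirical distribution of $X_j(m+1),\dots,X_j(m+n_j)$. If $\rho(\lambda,\widetilde\nu)>4\delta$, end the epoch.
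> 3. *Commitment.* Set $I_\ell=\min O(\lambda)$, and read the first $\lceil e^\ell\rceil$ rewards of arm $I_\ell$.

Put $I_\ell=0$ if the epoch ends early. Each epoch is finite and $m\to\infty$, so the algorithm produces an infinite sequence of plays. The decisions in epoch $\ell$ are fixed functions of the array $(X_j(n))$ and do not use the outcomes of earlier epochs. Given the pilot rewards of that epoch, its test rewards are independent with laws $\nu_j$.

**Step 4: The pathwise bound.** Fix $\nu\in\mathcal E$, $i\notin O(\nu)$ and $\gamma>0$. Choose $\ell_1>\ell_0$ such that, for all $\ell\ge\ell_1$,

$$
\nu\in\mathcal K_{k(\ell)}\qquad\text{and}\qquad 2m+\lceil\eta_i^{k(\ell)}(\nu)\,\ell\rceil\le(\eta_i(\nu)+\gamma)(\ell-1).
$$

Call epoch $\ell$ *good* if $\ell\ge\ell_1$, $\rho(\widehat\nu,\nu)\le\delta$ and $\rho(\widetilde\nu,\nu)\le\delta$. The first two conditions guarantee that a candidate $\lambda$ is found, so the third makes sense.

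In a good epoch, $\rho(\lambda,\nu)\le3\delta$. Hence $O(\lambda)=O(\nu)$ and $w_i(\lambda)\le\eta_i^k(\nu)$, and the test succeeds. A good epoch thus commits to an optimal arm and reads at most $(\eta_i(\nu)+\gamma)(\ell-1)$ rewards of arm $i$.

By (7) and $m\delta^2\ge\ell^{1/4}$, an epoch $\ell\ge\ell_1$ fails to be good with probability at most $4K\exp(-2\ell^{1/4})$. Let $L\ge\ell_0$ be the last epoch that is not good. Then $L$ is finite almost surely and has moments of all orders.

In any epoch, the pilot and test read at most $2m+\lceil\ell^{9/8}\rceil\le3\ell^2$ rewards of each arm. Define

$$
Z_i=\max\Big\{3(L+1)^2,\ \sup\{\lceil e^\ell\rceil:I_\ell=i\}\Big\}.
$$

Suppose arm $i$ receives its $n$-th play by time $T$, during epoch $\ell$. If $\ell\le L+1$, then $n\le Z_i$. Otherwise epochs $\ell-1$ and $\ell$ are both good. The first has been completed, so $T\ge e^{\ell-1}$. The second gives

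$$
n\le(\eta_i(\nu)+\gamma)(\ell-1)\le(\eta_i(\nu)+\gamma)\log T .
$$

This proves (4).

**Step 5: The tail of $Z_i$.** Let $\ell\ge\ell_1$, and condition on the pilot rewards. The event $I_\ell=i$ requires $i\in O(\lambda)\setminus O(\nu)$ and $\rho(\widetilde\nu_j,\lambda_j)\le4\delta$ for every $j$. By independence, (8), (9) and $\ell\delta\ge\ell^{7/8}$,

$$
\mathbb P_\nu(I_\ell=i)\le\exp\big(-\ell\,c_i^{k(\ell)}(\nu)-\ell^{7/8}\big). \tag{10}
$$

Since $c_i^k\ge1$, the series $\sum_\ell\lceil e^\ell\rceil\,\mathbb P_\nu(I_\ell=i)$ converges. So $Z_i$ is integrable.

If $0<a<c_i(\nu)$, then $c_i^{k(\ell)}(\nu)\ge a$ for large $\ell$. Summing (10) over the $\ell$ with $\lceil e^\ell\rceil>x$ gives $O(x^{-a})$. Since $L$ has all moments, $\mathbb P_\nu(Z_i>x)=O(x^{-a})$. This proves part (ii).

Finally, (4) and the integrability of $Z_i$ show that the algorithm meets $\eta$. The tail bound, with a union bound over tied arms, shows that it meets $c$. Conversely, (3) at $x=T/2$ shows that meeting both $\eta$ and $c$ requires $c\le\Gamma$. ∎

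## Appendix B. Proofs of Theorem 2 and Proposition 1

*Proof of Theorem 2.* By (5), $\Gamma\ge1$. By Corollary 1, it suffices to show that $(\eta^*,\Gamma)$ is regular.

Split $\mathcal M^K$ according to the ordering of the means, including ties, and according to whether $\mu_*(\nu)=\overline\mu$. Each piece is the intersection of an open and a closed subset of $\mathcal M^K$, so it is $\sigma$-compact. On a piece with $\mu_*(\nu)=\overline\mu$, the budget $\eta^*$ vanishes. On the other pieces it is continuous by Assumption 1(b). By (5), it remains to show that $\kappa$ is semicontinuous on $\{(P,y):P\in\mathcal M,\ y<\mu(P)\}$.

Suppose first that each $D(Q\|\cdot)$ is finite and continuous. The set $\{\kappa<a\}$ is the union over $Q\in\mathcal M$ of the open sets

$$
\{(P,y):\mu(Q)<y<\mu(P),\ D(Q\|P)<aD_{\inf}(Q,y)\}.
$$

So $\kappa$ is upper semicontinuous.

Suppose instead that $\mathcal M$ is compact. Let $(P_n,y_n)\to(P,y)$ with $y<\mu(P)$ and $\kappa(P_n,y_n)\to a<\infty$. Choose near-minimizers $Q_n$, and pass to a subsequence with $Q_n\to Q\in\mathcal M$. Then $\mu(Q)\le y$, so $Q\ne P$, and

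$$
0<D(Q\|P)\le\liminf_nD(Q_n\|P_n)\le aD_{\inf}(Q,y)<\infty .
$$

The function $D_{\inf}(Q,\cdot)$ vanishes below $\mu(Q)$ and is continuous at $y$. Since it is positive at $y$, we have $\mu(Q)<y$. Therefore $\kappa(P,y)\le a$, and $\kappa$ is lower semicontinuous. ∎

*Proof of Proposition 1.* The model is convex, tight and closed, and hence compact. The growth of $\phi$ gives uniform integrability, so the mean is continuous. Let $P^*\in\mathcal M$ have mean $\overline\mu$, and let $y<\overline\mu$.

For any distributions $Q$, $P$ and $P'$,

$$
D(Q\|(1-\epsilon)P+\epsilon P')\le D(Q\|P)-\log(1-\epsilon). \tag{11}
$$

Taking $P=Q\in\mathcal M$, $P'=P^*$ and $\epsilon$ near 1 shows that $D_{\inf}(Q,y)<\infty$. Taking $P'=P^*$ and $\epsilon\to0$ shows that

$$
D_{\inf}(Q,y)=\min\{D(Q\|P):P\in\mathcal M,\ \mu(P)\ge y\}.
$$

By compactness, $D_{\inf}$ is therefore lower semicontinuous, and it is positive when $\mu(Q)<y$.

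For upper semicontinuity, let $(Q_n,y_n)\to(Q,y)$ with $Q_n,Q\in\mathcal M$. Take $P\in\mathcal M$ with $\mu(P)>y$ and $D(Q\|P)<\infty$. We may assume that $\mathbb E_P[\phi]<B$: by (11), mixing in a small point mass at a minimizer of $\phi$ costs arbitrarily little. Write $P=uQ+P_s$ with $P_s\perp Q$, so that $D(Q\|P)=-\mathbb E_Q[\log u]$.

Choose $Y_n\sim Q_n$ and $Y\sim Q$ with $Y_n\to Y$ almost surely. Put

$$
\chi_n=\min\Big\{1,\frac{1+\phi(Y)}{1+\phi(Y_n)}\Big\},
$$

and define probability measures on $\mathcal X$ by

$$
P_n(A)=\mathbb E\Big[u(Y)\big(\chi_n\mathbf 1_A(Y_n)+(1-\chi_n)\mathbf 1_A(Y)\big)\Big]+P_s(A).
$$

We have $\chi_n\to1$ and $\chi_n(1+\phi(Y_n))\le1+\phi(Y)$. Also $|x|$ is at most a constant times $1+\phi(x)$. Dominated convergence gives $\mathbb E_{P_n}[\phi]\to\mathbb E_P[\phi]$ and $\mu(P_n)\to\mu(P)$. So for large $n$, $P_n\in\mathcal M$ and $\mu(P_n)>y_n$.

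Moreover $P_n\ge u_nQ_n$, where $u_n(Y_n)=\mathbb E[u(Y)\chi_n\mid Y_n]$. By the conditional Jensen inequality,

$$
D(Q_n\|P_n)\le-\mathbb E[\log u_n(Y_n)]\le D(Q\|P)-\mathbb E[\log\chi_n].
$$

Finally, $0\le-\log\chi_n\le\log(1+\phi(Y_n))\le\sqrt{\phi(Y_n)}$. This sequence is bounded in $L^2$, so $\mathbb E[\log\chi_n]\to0$. Hence $\limsup_nD_{\inf}(Q_n,y_n)\le D(Q\|P)$. Taking the infimum over $P$ completes the proof. ∎

## Appendix C. Proof of Theorem 3

**Lemma 3.** *Let $U(n,t)$ be the index computed from independent rewards $X(1),X(2),\dots$ with any law $Q$ on $\mathcal X$. Let $y\in J$ and $t\ge2$.*

*(a) If $a\ge1$ and $\mathbb E_Q[h^a]\le1$ for all $h\in\mathcal H_y$, then*

$$
\mathbb P(U(n,t)\le y\text{ for some }n\ge1)\le e^{-af(t)}.
$$

*(b) If $\mathbb E_Q[\log h]>r>0$ for some $h\in\mathcal H_y$, then there are constants $C_0,\theta>0$, independent of $n$ and $t$, such that*

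$$
\mathbb P(U(n,t)>y)\le C_0e^{-\theta n}\quad\text{whenever }rn\ge f(t).
$$

*Proof.* (a) The set $\mathcal H_y$ is closed and convex, with dimension at most $d$. It is bounded, as one sees by evaluating $h\ge0$ at a point of $J$ above $y$. Let $\omega$ be the uniform distribution on it, and let $h^*$ maximize $\prod_{l\le n}h(X(l))$.

We use the argument of Blum and Kalai (1999). The set $\{(nh^*+h)/(n+1):h\in\mathcal H_y\}$ has $\omega$-measure at least $(n+1)^{-d}$. On this set, the product is at least $(n/(n+1))^n\ge1/e$ times its maximum. With $\widehat Q_n$ the empirical distribution, (6) gives

$$
\int\prod_{l\le n}h(X(l))\,\omega(dh)\ \ge\ \exp\big(nD_{\inf}(\widehat Q_n,y)-g(n)\big).
$$

If $U(n,t)\le y$, the right side is at least $e^{f(t)}$. Jensen's inequality then gives

$$
M_n:=\int\prod_{l\le n}h(X(l))^a\,\omega(dh)\ge e^{af(t)}.
$$

By hypothesis, $M_n$ is a nonnegative supermartingale with $M_0=1$. The maximal inequality proves (a).

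(b) Replacing $h$ by $\epsilon+(1-\epsilon)h\in\mathcal H_y$ for small $\epsilon$, we may assume that $\log h$ is bounded below. If $U(n,t)>y$, then by (6),

$$
\sum_{l\le n}\log h(X(l))\le nD_{\inf}(\widehat Q_n,y)\le rn+g(n).
$$

Since $g(n)=o(n)$, a Chernoff bound proves (b). ∎

**Upper bound.** For each $j$ with $\mu_j>\mu_i$, put $a_j=1$ if $\beta(\nu_j,\mu_i)=1$. Otherwise choose any $a_j\in(1,\beta(\nu_j,\mu_i))$. We claim that for $y=\mu_i+\epsilon$ with $\epsilon>0$ small,

$$
\mathbb E_{\nu_j}[h^{a_j}]\le1\quad\text{for all }h\in\mathcal H_y. \tag{12}
$$

Let $h\in\mathcal H_y$ have first coefficient $s_1$. Then $\mathbb E_{\nu_j}[h]\le e^{-s_1(\mu_j-y)}$, which settles the case $a_j=1$.

In the other case, choose $b\in(a_j,\beta(\nu_j,\mu_i))$. Since $h/(1+s_1\epsilon)\in\mathcal H_{\mu_i}$, we have $\mathbb E_{\nu_j}[h^b]\le e^{bs_1\epsilon}$. Write $a_j=\alpha+(1-\alpha)b$ with $\alpha\in(0,1)$. Hölder's inequality gives

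$$
\mathbb E_{\nu_j}[h^{a_j}]\le\exp\big(s_1[(1-\alpha)b\epsilon-\alpha(\mu_j-y)]\big).
$$

The bracket does not depend on $h$ and is negative for small $\epsilon$. This proves (12).

Fix such a $y$, and let $n=\lfloor x\rfloor$. If $N_i(T)>x$, then arm $i$ receives its $(n+1)$-th play at some time $t+1$ with $n\le t<T$. Indices are nondecreasing in $t$. So either $U_i(n,T)>y$, or each arm $j$ with $\mu_j>\mu_i$ has $U_j(n',n)\le y$ for some $n'$.

Lemma 3(b) applies to the first event for large $T$, by (6), because $D_{\inf}(\nu_i,y)>0$ and $n/f(T)\to\infty$ uniformly over the stated range. Lemma 3(a), (12) and the independence of the arms apply to the second. Hence

$$
\mathbb P_\nu(N_i(T)>x)\le C_0e^{-\theta n}+\exp\Big(-f(n)\sum_{j:\mu_j>\mu_i}a_j\Big).
$$

Taking logarithms, sending $T\to\infty$, and then letting $a_j\uparrow\beta(\nu_j,\mu_i)$ proves the upper bound.

**Lower bound.** We may assume that all the $\beta(\nu_j,\mu_i)$ in the theorem are finite. We construct an environment $\lambda$, which may lie outside $\mathcal M^K$.

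For each $j$ with $\mu_j>\mu_i$, take $a_j>\beta(\nu_j,\mu_i)$. There are $h_j\in\mathcal H_{\mu_i}$ and a bounded interval $W_j$ such that

$$
1<z_j:=\mathbb E_{\nu_j}[h_j^{a_j}\mathbf 1_{W_j}]<\infty .
$$

Set $d\lambda_j=z_j^{-1}h_j^{a_j}\mathbf 1_{W_j}\,d\nu_j$. Then $D(\lambda_j\|\nu_j)=a_j\mathbb E_{\lambda_j}[\log h_j]-\log z_j$, which is finite. So we can choose $r_j$ with

$$
D(\lambda_j\|\nu_j)/a_j<r_j<\mathbb E_{\lambda_j}[\log h_j]. \tag{13}
$$

For all other arms, put $\lambda_j=\nu_j$. If $\mu_j<\mu_i$, then (6) supplies $h_j\in\mathcal H_{\mu_i}$ and $r_j$ with $0<r_j<\mathbb E_{\lambda_j}[\log h_j]$.

Next we move the level slightly below $\mu_i$. If $h_j$ has first coefficient $s_1$, put

$$
h_j'=\epsilon+(1-\epsilon)\big(h_j-s_1(\mu_i-y)\big).
$$

For fixed $\epsilon\in(0,1)$ and $y<\mu_i$ close enough to $\mu_i$, we have $h_j'\ge(1-\epsilon)h_j$ and $h_j'\in\mathcal H_y$. We can therefore choose $\epsilon$ and $y\in J$, $y<\mu_i$, so that $\mathbb E_{\lambda_j}[\log h_j']>r_j$ for every $j\ne i$.

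Run the algorithm in $\lambda$. Suppose that, after initialization, arm $j\ne i$ is played at time $t+1\le T$ with $n$ earlier plays. Then either $U_j(n,T)>y$, or the index of arm $i$ at time $t$ is at most $y$. Apply Lemma 3(b) to arm $j$, and Lemma 3(a) with $a=1$ to arm $i$. This gives

$$
\mathbb E_\lambda[N_j(T)]\le1+\frac{f(T)}{r_j}+\sum_{n\ge1}C_0e^{-\theta n}+\sum_{t\ge2}\frac1{t\log^2t}=\frac{(1+o(1))\log T}{r_j}.
$$

Now apply Lemma 1 with $S=\{i\}$ and $v_j=1/r_j$. By (13), the lower limit of $\log\mathbb P_\nu(N_i(T)>x)/\log x$ is at least $-\sum_{j:\mu_j>\mu_i}a_j$, uniformly over the stated range. Letting $a_j\downarrow\beta(\nu_j,\mu_i)$ completes the proof. ∎
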